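# Phase transitions of noisy multilayer perceptrons at arbitrary width: exact learning curves and sharp scaling laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalization in two-layer networks with non-overlapping receptive fields, trained on examples with input and output noise of known strength. For a fixed number of hidden units, Schottky and Krey predicted the learning curves by the replica method. We prove their formula uniformly in the number of hidden units and in the Boolean output function. Only the number of inputs per hidden unit has to be large, and the output function need only be invariant under a transitive group. We then determine the influence of noise on the phase transitions, including those of first order. For a machine with equally likely outputs, output noise multiplies the critical loading by a factor between $(1-2p_f)^{-2}$ and the inverse capacity of the binary symmetric channel, and both bounds are sharp. Input noise shrinks the jumps of the learning curve, and strong input noise removes every interim transition of every machine. This answers a question of Schottky and Krey. Finally, output noise can create a first-order transition in a machine which has none without it.

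## 1 Introduction and overview

### 1.1 Introduction and basic definitions

We consider the tree networks of Schottky and Krey [1]. There are $N=KM$ inputs, grouped into vectors $\xi_1,\dots,\xi_K\in\mathbb R^M$. Their components are independent, and either all uniform on $\pm1$, as in [1], or all standard Gaussian. Hidden unit $k$ has couplings $w_k$ with $|w_k|^2=M$ and local field $h_k=w_k\cdot\xi_k/\sqrt M$. The machine answers
$$B(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_K),$$
where $B:\{\pm1\}^K\to\{\pm1\}$ is not constant. We assume that $B$ is *transitive*: it is invariant under some group of permutations which acts transitively on the hidden units. This includes all permutation-invariant functions, such as the committee, parity and AND machines. It also includes deep trees such as the iterated majority.

The teacher couplings $w_k^*$ are independent and uniform on the sphere. The student receives $p=\alpha N$ independent examples $(\xi^\mu,y^\mu)$ with
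$$y=\chi\,B\Big(\big\{\operatorname{sgn}\big(\sqrt\zeta\,h_k^*+\sqrt{1-\zeta}\,\eta_k\big)\big\}\Big).$$
The standard Gaussians $\eta_k$ are the *input noise*. Its relative variance $\gamma$ enters through $\zeta=1/(1+\gamma)\in(0,1]$. The random sign $\chi$ is the *output noise*. It is $-1$ with probability $p_f$, and we put $\lambda=1-2p_f\in(0,1]$. The student knows $B$, $\lambda$ and $\zeta$, and is tested without noise.

Some of these machines generalize only above a critical loading $\alpha_c$ [2,3,4]. This is the "Aha effect". A later jump of the learning curve is an "interim transition". The main result of [1], obtained with a replica-symmetric and permutation-symmetric ansatz, is that the Aha effect persists under noise and is still governed by the order index $n$ of $B$. An expansion at small overlap suggested the effective loadings $\lambda^2\alpha$ and $\zeta^n\alpha$, but could not locate first-order transitions. The authors also saw numerically that input noise removes the interim transition of one machine with $K=4$. They left open whether this happens for others.

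Replica formulas of this kind have since been established for $K=1$ by Barbier et al. [5], and studied rigorously for fully connected networks with fixed $K$ by Aubin et al. [6]. Chen and Xia [7] treat inference through several known random layers. Defilippis et al. [8] prove a large-noise scaling of the recovery threshold for single-index models. Their results on wide networks take the width to infinity after the input dimension.

Our formula for fixed $K$ belongs to this line of work. What is new, to our knowledge, is that it holds with no relation between $K$ and $M$ and no bound on the sensitivity of $B$. The noise laws of sections 4 to 6 appear to be new even for fixed $K$.

We use the Hamilton–Jacobi method of Mourrat [10] and of Chen, Mourrat and Xia [11], and a smoothing and replacement argument in the manner of Mossel [12]. The usual proof of overlap concentration starts from concentration of the total free energy. This is of no use for a single hidden unit when $K\gg M$, because fluctuations of size $\sqrt{KM}$ hide a contribution of size $M$. The main new step is a variance bound for one hidden unit which does not depend on $K$.

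### 1.2 Overview

- Section 2 introduces the variational problem and its classification by the order index.
- Section 3 proves that it gives the free energy and the Gibbs and Bayes errors at every width (Theorem 1).
- Section 4 gives the sharp scaling laws for output noise (Theorem 2).
- Section 5 determines the input noise level at which the jumps disappear (Theorem 3).
- Section 6 shows that output noise creates a transition in the AND machine (Theorem 4).
- Section 7 contains the conclusions.

## 2 Basic theory

### 2.1 Version space, free energy and error probabilities

Let $\langle\cdot\rangle$ be the average over the version space, that is, over the posterior law of the couplings. Replicas $w^1,w^2,\dots$ are independent draws from it, and $\mathbb E$ averages over all randomness. With $H$ the Shannon entropy, the free energy is
$$\mathcal F=\frac1N\big[pH(y)-H(y^1,\dots,y^p\mid\xi^1,\dots,\xi^p)\big].$$

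For a new question $\xi$ and $0<\theta\le1$, define the *vote* of the version space by
$$v_\theta(\xi)=\Big\langle\mathbb E_\eta\,B\big(\{\operatorname{sgn}(\sqrt\theta\,h_k+\sqrt{1-\theta}\,\eta_k)\}\big)\Big\rangle .$$
The Gibbs algorithm answers with one replica. The Bayes algorithm answers with $\operatorname{sgn}v_1$ and has the smallest error of all algorithms. Their error probabilities are
$$\epsilon_{\rm Gibbs}=\tfrac12(1-\mathbb Ev_1^2),\qquad \epsilon_{\rm Bayes}=\tfrac12(1-\mathbb E|v_1|).$$
Both are nonincreasing in $p$, by Jensen's inequality.

### 2.2 Encoding the Boolean function

The expansion $B(\sigma)=\sum_S\hat B(S)\prod_{k\in S}\sigma_k$ extends $B$ to a map $[-1,1]^K\to[-1,1]$. Put $b_i=\sum_{|S|=i}\hat B(S)^2$, so that $\sum_ib_i=1$. The *order index* is $n=\min\{i\ge1:b_i>0\}$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a standard Brownian motion $X$ in $\mathbb R^K$ and $0\le x<1$, set
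$$m_x=\mathbb E\big[B(\operatorname{sgn}X(1))\mid X(x)\big]=B\big(\{2\Phi(U_k)-1\}\big),\qquad U=\frac{X(x)}{\sqrt{1-x}} .$$
This is a martingale, and $m_0$ is the mean of $B$. With $\rho(x)=\frac2\pi\arcsin x$,
$$\mathbb Em_x^2=\sum_ib_i\rho(x)^i,\qquad \mathbb E(m_x-m_{x'})^2\le\sup_i|\rho(x)^i-\rho(x')^i|. \tag{1}$$
Thus $x\mapsto m_x$ is continuous in $L^2$ on $[0,1)$, uniformly in $K$ and $B$. We write
$$e_{\rm Gibbs}(x)=\tfrac12(1-\mathbb Em_x^2),\qquad e_{\rm Bayes}(x)=\tfrac12(1-\mathbb E|m_x|).$$
Both decrease strictly, since $m_{x'}$ takes both signs given $X(x)$ whenever $x'>x$.

### 2.3 The energy term

Define
$$\psi(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)=\sum_{i\ge1}\frac{m^{2i}}{2i(2i-1)},$$
$$J_\lambda(x)=\mathbb E\psi(\lambda m_x)-\psi(\lambda m_0).$$
Since $\psi''\ge1$, we have $\frac{\lambda^2}2\operatorname{Var}m_x\le J_\lambda(x)\le\ln2$. Let $G_x$ be the gradient of $m_x$ with respect to $X(x)$. It is a martingale too.

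**Lemma 1.** *The function $J_\lambda$ is smooth on $[0,1)$, analytic on $(0,1)$, convex and strictly increasing. For $0<x<1$,*
$$J_\lambda'(x)=\frac{\lambda^2}2\,\mathbb E\frac{|G_x|^2}{1-\lambda^2m_x^2},\qquad \frac{d}{dx}\operatorname{Var}m_x=\mathbb E|G_x|^2. \tag{2}$$
*As $x\to0$,*
$$J_\lambda(x)\sim c_\lambda x^n,\qquad c_\lambda=\Big(\frac2\pi\Big)^n\frac{\lambda^2b_n}{2(1-\lambda^2m_0^2)}. \tag{3}$$

*Proof.* As functions of $U$, the quantities $P_\pm=\frac12(1\pm\lambda m_x)$ are nonzero, nonnegative combinations of the products $\prod_k\Phi(\pm U_k)$. Hence $\ln P_\pm$ and all ratios $\partial^\nu P_\pm/P_\pm$ grow at most polynomially. So the bounded function $\psi(\lambda m_x)=\ln2+\sum_\pm P_\pm\ln P_\pm$ of $U$ has derivatives of polynomial growth. Its mean is given by the heat semigroup at time $x/(1-x)$, which proves smoothness and analyticity.

Itô's formula gives (2). The maps $(m,G)\mapsto|G|^2/(1\pm\lambda m)$ are convex, so $J'_\lambda$ is nondecreasing by Jensen's inequality.

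Finally, $\operatorname{Var}m_x\sim b_n(2x/\pi)^n$ and $\mathbb E|m_x-m_0|^3=O(x^{3n/2})$. Taylor expansion of $\psi$ at $\lambda m_0$ gives (3). Together with convexity, this gives strict monotonicity. ∎

### 2.4 The variational problem and the order index

Put $s(q)=-\frac12(q+\ln(1-q))$ and
$$\Psi(\alpha)=\max_{0\le q<1}\{\alpha J_\lambda(\zeta q)-s(q)\}. \tag{4}$$
For either type of noise, this is the functional of [1] up to a term independent of $q$. Let $q(\alpha)$ be the smallest maximizer, with $q(\alpha)=0$ for $\alpha\le0$. We call it the *learning curve*.

Since $J_\lambda$ is strictly increasing, maximizers at different loadings are ordered like the loadings, and they tend to $1$ as $\alpha\to\infty$. Limits of maximizers are maximizers. Hence $q(\alpha)$ jumps exactly where the maximizer is not unique. It vanishes exactly for
$$\alpha\le\alpha_c:=\inf_{0<q<1}\frac{s(q)}{J_\lambda(\zeta q)}. \tag{5}$$

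The ratio in (5) diverges as $q\to1$, and $s(q)\sim q^2/4$ as $q\to0$. With (3) we recover the three cases of [1].

- For $n=1$ we have $\alpha_c=0$, and the stationarity condition gives $q(\alpha)\sim2c_\lambda\zeta\alpha$ as $\alpha\to0$.
- For $n=2$ we have $0<\alpha_c\le\bar\alpha_c:=1/(4c_\lambda\zeta^2)$. If $\alpha_c<\bar\alpha_c$, the infimum is attained and the curve jumps at $\alpha_c$.
- For $n\ge3$ the infimum is attained. So $0<\alpha_c<\infty$, and the curve jumps at $\alpha_c$.

## 3 The learning curve at arbitrary width

**Theorem 1.** *Fix $\lambda,\zeta\in(0,1]$, $\alpha_{\max}<\infty$ and $\delta>0$. There is an $M_0$, depending only on these four numbers, with the following property. For all $M\ge M_0$, all $K\ge1$, all transitive $B$, both input laws and all $\alpha=p/N\le\alpha_{\max}$,*
$$|\mathcal F-\Psi(\alpha)|\le\delta,$$
*and, for both the Gibbs and the Bayes algorithm,*
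$$e\big(q(\alpha+\delta)\big)-\delta\;\le\;\epsilon\;\le\;e\big(q(\alpha-\delta)\big)+\delta .$$

For fixed $B$, the errors therefore converge to $e(q(\alpha))$ wherever $q$ is continuous. The jumps of $q$ are exactly the jumps of the limiting errors.

Throughout the proof we follow a sequence of machines with $M\to\infty$, along which $K$ and $B$ vary arbitrarily. The symbol $o(1)$ refers to this sequence.

### 3.1 Side information

We give the student the additional observations
$$S_k=\sqrt t\,w_k^*+z_k,\qquad T_k=\sqrt{r/M}\;w_k^*w_k^{*\top}+z_k',$$
where $t,r\ge0$ and all entries of $z_k,z_k'$ are independent standard Gaussians. Realizing these channels by Brownian motions with drift, we may regard larger parameters as more observations. The bracket and the votes now refer to all observations.

Let $NF(p,t,r)$ be the relative entropy of the observations with respect to the law under which all questions and answers are independent, with unchanged marginals, and $S,T$ are independent pure noise. Then $F(p,0,0)=\mathcal F$. Put
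$$R=\frac{w_1^1\cdot w_1^2}M,\qquad Q=\langle R\rangle=\frac{|\langle w_1\rangle|^2}M .$$
By transitivity all hidden units have the same statistics. The chain rule gives
$$\Delta(p,t,r):=N[F(p+1,t,r)-F(p,t,r)]=\mathbb E\psi(\lambda v_\zeta)-\psi(\lambda m_0). \tag{6}$$

We use two standard facts about a bounded signal observed through a Gaussian channel, possibly along with other data. The derivative of the relative entropy in the signal-to-noise ratio is half the expected squared norm of the posterior mean [14]. The derivative of that expected squared norm is $\mathbb E\|C\|_F^2$, where $C$ is the posterior covariance and $\|\cdot\|_F$ the Frobenius norm [15]. With $C$ the posterior covariance of $w\in\mathbb R^N$, they give
$$2\partial_tF=\mathbb ER,\qquad 2\partial_rF=\mathbb ER^2,\qquad 2\partial_t^2F=\frac1N\mathbb E\|C\|_F^2. \tag{7}$$

By Jensen's inequality, $\Delta$, $\mathbb ER$ and $\mathbb ER^2$ are nondecreasing in $p$, $t$ and $r$. So $F$ is convex in each variable separately. It is also uniformly Lipschitz in $(p/N,t,r)$.

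### 3.2 The vote on a new question

In the next two lemmas $p/N$, $t$ and $r$ are bounded. The training set may contain any prescribed numbers of binary and Gaussian questions.

**Lemma 2.** *There is a constant $C_0$, depending only on these bounds, such that for $M\ge2$ and $0<u<1$,*
$$\mathbb P(1-R^2\le u)\le\frac{C_0}{\ln(1/u)}.$$

*Proof.* The mutual information between $w^*$ and all observations is at most $p\ln2+N(t+r)/2\le C_1N$. The vectors $w_k^*$ are independent, so their separate mutual informations with the observations sum to at most this amount. By transitivity each is at most $C_1M$. Data processing gives $I(w_1^1;w_1^2)\le C_1M$.

For independent uniform vectors, $1-R^2$ has the $\mathrm{Beta}(\frac{M-1}2,\frac12)$ law, and the event has probability at most $u^{(M-1)/2}$. Now apply the entropy inequality $P(E)\ln(1/P'(E))\le D(P\|P')+\ln2$. ∎

**Lemma 3.** *Fix $\theta\in(0,1]$ and a continuous function $g$ on $[-1,1]$.*

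*(a) The values of $\mathbb Eg(v_\theta)$ for a binary and for a Gaussian new question differ by $o(1)$.*

*(b) If $R\to q$ in probability, then $0\le q<1$ and $\mathbb Eg(v_\theta)-\mathbb Eg(m_{\theta q})\to0$.*

*Proof.* Take $\ell$ replicas, with a common question and independent noises $\eta^a$. Let $\sigma_k^a$ be their hidden outputs. Given the replicas, the columns $(\sigma_k^1,\dots,\sigma_k^\ell)$ are independent. Their laws $\nu_k$ have uniform one-dimensional marginals, because the input law is symmetric and almost surely no field vanishes.

Each $w_1^a$ is uniform on the sphere, so $\|w_1^a\|_\infty/\sqrt M\to0$ in probability. Let $\nu_k'$ be the column law for a Gaussian question. The central limit theorem, with compactness of the set of $\ell\times\ell$ correlation matrices, gives
$$\mathbb E\|\nu_k-\nu_k'\|_1=\mathbb E\|\nu_1-\nu_1'\|_1\to0 . \tag{8}$$
Degenerate correlation matrices cause no difficulty, since every field has variance one.

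In case (b), $q\ge0$ because $\mathbb ER\ge0$, and $q<1$ by Lemma 2. Then (8) also holds if $\nu_k'$ is the law of the signs of $\ell$ standard Gaussians with all correlations $\theta q$. We use this choice in case (b).

*Smoothing.* Let $B^\varepsilon(\sigma)=B((1-\varepsilon)\sigma)$, and let $v^\varepsilon_\theta$ be the corresponding vote. Put $\kappa_k=\mathbb E[\sigma^1_k\sigma^2_k\mid w^1,w^2]$. The $\kappa_k$ all have the same law. Orthogonality and Hölder's inequality give, for every integer $L\ge1$,
$$\mathbb E(v_\theta-v_\theta^\varepsilon)^2=\sum_S\hat B(S)^2\big(1-(1-\varepsilon)^{|S|}\big)^2\,\mathbb E\prod_{k\in S}\kappa_k\le(\varepsilon L)^2+\mathbb E|\kappa_1|^L .$$
We have $\kappa_1-\rho(\theta R)\to0$ in probability and $|\rho(\theta R)|\le|R|$. By Lemma 2, the limit superior of the right side is as small as we wish if first $L$ is large and then $\varepsilon$ is small. The same bound holds for $m_{\theta q}$, with $\kappa_1=\rho(\theta q)$. By polynomial approximation of $g$, it remains to compare the moments of the smoothed votes.

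*Replacement.* The $\ell$-th moment is $\mathbb E\prod_{a\le\ell}B^\varepsilon(\sigma^a)$. Given the replicas, replace $\nu_k$ by $\nu_k'$, one column at a time. Write
$$B^\varepsilon(\sigma^a)=E_a+\sigma_k^aD_a,$$
where $E_a,D_a\in[-1,1]$ do not depend on column $k$. At every stage each row $\sigma^a$ is uniform on the cube, so the mean of $D_a^2$ is
$$I_k=\sum_{S\ni k}\hat B(S)^2(1-\varepsilon)^{2|S|}.$$

Expand the product. Terms with fewer than two factors $D_a$ do not change. Each other term changes by at most $I_k\|\nu_k-\nu_k'\|_1$, by the Cauchy–Schwarz inequality. Since $\sum_kI_k\le1/\varepsilon$, the total change is at most $2^\ell\varepsilon^{-1}\mathbb E\|\nu_1-\nu_1'\|_1=o(1)$. After all replacements we have the smoothed moment for a Gaussian question in case (a), and that of $m_{\theta q}$ in case (b). ∎

The *reference model* has Gaussian questions and output parameter $\lambda(1-2/M)$. Denote its free energy by $F^\circ$. Then
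$$F-F^\circ\to0\quad\text{uniformly for bounded }p/N,\ t,\ r. \tag{9}$$
Indeed, by (6) and Lemma 3(a), making one question Gaussian changes $NF$ by $o(1)$. This is uniform, because the lemma holds along every sequence. Flipping each answer once more with probability $1/M$ changes $NF$ by at most twice the entropy of the flips, which is $o(p)$.

We pass to a subsequence along which
$$F(\lfloor\alpha N\rfloor,t,0)\to f(\alpha,t),\qquad J_\lambda(\zeta q)\to j(q),$$
locally uniformly on $[0,\infty)^2$ and on $[0,1)$. The function $f$ is Lipschitz and separately convex. The function $j$ is bounded, continuous, convex and nondecreasing.

### 3.3 Concentration of the overlap of one hidden unit

**Lemma 4.** *Let $f$ be differentiable at $(\alpha,t)\in(0,\infty)^2$, and put $q=2\partial_tf(\alpha,t)$ and $p=\lfloor\alpha N\rfloor$. Then $R\to q<1$ in probability at the parameters $(p,t,0)$, and*
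$$\partial_\alpha f=j(2\partial_tf)\quad\text{at }(\alpha,t). \tag{10}$$

*Proof.* Steps 1 to 4 take place in the reference model. There we write $\bar q=\mathbb EQ=2\partial_tF^\circ$.

*Step 1: a little more information changes $Q$ little.* By convexity, $\bar q(p,t,0)\to q$. Fix $u\in(0,1)$ and put $p_u=p+\lfloor uN\rfloor$. Convexity and $0\le\partial_rF^\circ\le\frac12$ give
$$\bar q(p_u,t+2u,u^2)\le\frac2u\big[F^\circ(p_u,t+3u,0)-F^\circ(p_u,t+2u,0)\big]+u .$$
Since $f$ is differentiable at $(\alpha,t)$, the quantity
$$\omega(u)=\limsup_{M\to\infty}\bar q(p_u,t+2u,u^2)-q$$
tends to zero with $u$.

Let $Q$ refer to $(p,t,0)$. Let $Q'$ and $\langle\cdot\rangle'$ refer to any set of observations between $(p,t,0)$ and $(p_u,t+2u,u^2)$. Orthogonality of martingale increments gives
$$\mathbb E|Q'-Q|\le\frac2{\sqrt M}\,\mathbb E|\langle w_1\rangle'-\langle w_1\rangle|\le2\sqrt{\mathbb EQ'-\mathbb EQ}\le2\sqrt{\omega(u)}+o(1), \tag{11}$$
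uniformly in that set.

*Step 2: probing the first hidden unit.* Take $p<p'\le p_u$ and $t\le t'\le t+u$. Starting from $(p',t',0)$, continue the linear Gaussian channel for unit $1$ only. This *probe* is $Y_\tau=\tau w_1^*+\beta_\tau$ for $0\le\tau\le u$, with $\beta$ a Brownian motion in $\mathbb R^M$. Its log-likelihood ratio is
$$\Lambda=\ln\big\langle\exp(w_1\cdot Y_u-uM/2)\big\rangle_{p',t',0}.$$
Let $\hat w_\tau$ be the posterior mean of $w_1$ when the probe is also known up to time $\tau$. Itô's formula gives the innovation representation [16]
$$\Lambda=\int_0^u\hat w_\tau\cdot(dY_\tau-\hat w_\tau\,d\tau)+\frac12\int_0^u|\hat w_\tau|^2\,d\tau .$$
The first term is a martingale with second moment at most $uM$. Hence $a(p',t'):=\mathbb E\Lambda$ lies in $[0,uM/2]$, also for $p'=p$. By (11),
$$\mathbb E\Big|\frac{2\Lambda}{uM}-Q\Big|\le2\sqrt{\omega(u)}+o(1). \tag{12}$$

*Step 3: the variance of $\Lambda$.* By rotation invariance in each block, the law of $\Lambda$ given $w^*$ does not depend on $w^*$. Given $w^*$, the examples, the noise $z$ and $\beta_u$ are independent. The Efron–Stein inequality bounds the variance by the sum of the expected conditional variances in these variables. For a standard Gaussian vector, the Poincaré inequality bounds that variance by the expected squared gradient. For both inequalities see [17]. There are three contributions.

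- The probe noise contributes at most $uM$.

- Let $\langle\cdot\rangle'$ include the probe. The gradient in $z$ is $\sqrt{t'}(\langle w\rangle'-\langle w\rangle)$. Its expected square is
$$t'\big(\mathbb E|\langle w\rangle'|^2-\mathbb E|\langle w\rangle|^2\big)=2t'\,\partial_{t'}a,$$
because $a$ is the difference of the relative entropies with and without the probe.

- The contribution of one example $(\xi,y)$ is at most the mean squared change of $\Lambda$ on deleting it. This change is $\ln L(y)$ with $L=\pi'/\pi$. Here $\pi'$ and $\pi$ are the laws of $y$ given $\xi$ and the remaining observations, with and without the probe. In the reference model $\pi\ge1/M$, so $L\le M$. We use
$$L\ln^2L\le(2+\ln^+L)(L\ln L-L+1).$$
For $L\le1$, the right side minus the left has derivative $-\ln^2L$ and vanishes at $1$. For $L=e^x\ge1$, it equals $(x-2)e^x+x+2\ge0$. Summing against $\pi$ gives
$$\mathbb E\ln^2L\le(2+\ln M)\,\mathbb E\ln L=(2+\ln M)\,[a(p',t')-a(p'-1,t')].$$

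Altogether,
$$\operatorname{Var}\Lambda\le uM+2t'\partial_{t'}a+(2+\ln M)\,p'\,[a(p',t')-a(p'-1,t')].$$
Average this over $t'\in[t,t+u]$ and $p<p'\le p_u$. The increments of $a$ are nonnegative and telescope, and $0\le a\le uM/2$. So for some choice of $(p',t')$,
$$\operatorname{Var}\Lambda\le uM+(t+u)M+(2+\ln M)\frac{p_u\,uM}{2\lfloor uN\rfloor}=O(M\ln M).$$
This bound does not depend on $K$. Thus $\Lambda/M$ concentrates. Letting $u\to0$ in (12) and using $\mathbb EQ\to q$, we obtain $Q\to q$ in $L^1$.

*Step 4: fluctuations inside the version space.* Since $0\le\bar q\le1$, there is a $t'\in[t,t+u]$ with $\partial_t\bar q(p,t',u^2)\le1/u$. At these parameters, let $C_{11}$ be the posterior covariance of $w_1$. By (7) and transitivity, $\mathbb E\|C_{11}\|_F^2\le M/u$. Moreover,
$$\langle R^2\rangle^{1/2}=\frac{\|\langle w_1w_1^\top\rangle\|_F}M\le Q'+\frac{\|C_{11}\|_F}M .$$
By (11), Step 3 and monotonicity in $t$,
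$$\limsup\,2\partial_rF^\circ(p,t,u^2)\le q^2+4\sqrt{\omega(u)} .$$

*Step 5: return to the original model.* Convexity in $t$ gives $\mathbb ER\to q$. Convexity in $r$ and (9) give
$$\mathbb ER^2\le\frac2{u^2}\big[F(p,t,u^2)-F(p,t,0)\big]\le2\partial_rF^\circ(p,t,u^2)+o(1).$$
By Step 4 with $u\to0$, we get $R\to q$ in $L^2$. By convexity in $p$, $\Delta(p,t,0)\to\partial_\alpha f$. By (6) and Lemma 3(b), $q<1$ and this limit is $j(q)$. ∎

In particular, at these points all hidden units have the same limiting overlap. The permutation-symmetric ansatz of [1] is here a consequence of the proof.

### 3.4 Free energy

**Lemma 5.** *For all $\alpha,t\ge0$,*
$$f(\alpha,t)=f^*(\alpha,t):=\max_{0\le q<1}\{\alpha j(q)+tq/2-s(q)\}.$$

*Proof.* For $p=r=0$ and $t>0$, the vector $\langle w_1\rangle$ is parallel to $S_1$. The law of large numbers gives $w_1^*\cdot S_1/(\sqrt M|S_1|)\to\sqrt{t/(1+t)}$. Hence $\mathbb EQ\to t/(1+t)$, and
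$$f(0,t)=\tfrac12\big(t-\ln(1+t)\big)=f^*(0,t).$$

*Lower bound.* Fix $q_0\in[0,1)$, and let $c\ge0$ be the right derivative of $j$ at $q_0$. For almost every $t$, the function $f$ is differentiable at almost every point of the segment $a\mapsto(a,\,t+2c(\alpha-a))$, $0\le a\le\alpha$. By (10), its derivative along the segment is $j(q)-cq\ge j(q_0)-cq_0$, where $q=2\partial_tf$. Therefore
$$f(\alpha,t)\ge f(0,t+2c\alpha)+\alpha\big(j(q_0)-cq_0\big)\ge\alpha j(q_0)+tq_0/2-s(q_0).$$
By continuity $f\ge f^*$ everywhere.

*Upper bound.* We need three observations.

First, (10) gives $f(\alpha,t)\le f(0,t)+\alpha\sup j$, while $f^*(\alpha,t)\ge f(0,t)+\alpha j(t/(1+t))$. So $f-f^*\to0$ as $t\to\infty$, uniformly for bounded $\alpha$.

Second, the smooth functions
$$f_b=\frac1b\ln\int_0^1e^{b(\alpha j(q)+tq/2-s(q))}\,dq$$
converge locally uniformly to $f^*$ as $b\to\infty$. By Jensen's inequality, $\partial_\alpha f_b\ge j(2\partial_tf_b)$.

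Third, a separately convex function is differentiable wherever a smooth function touches it from above. Indeed, move the point to the origin and subtract the tangent plane of the smooth function. The remainder $g$ satisfies $g(0)=0$ and $g(z)\le o(|z|)$. The inequalities $g(z_1,0)\ge-g(-z_1,0)$ and $g(z_1,z_2)\ge2g(z_1,0)-g(z_1,-z_2)$ give the matching lower bound.

Now suppose that $f>f^*$ at a point $(\alpha_0,t_0)\in(0,\infty)^2$. Take $\alpha_1>\alpha_0$, then $\varepsilon$ small, then $t_1$ large, then $b$ large. The function
$$f-f_b-\frac{\varepsilon}{\alpha_1-\alpha}-\frac\varepsilon t$$
is then larger at $(\alpha_0,t_0)$ than on the sides $\alpha=0$ and $t=t_1$ of $[0,\alpha_1)\times(0,t_1]$. So it has an interior maximum. There $f$ is differentiable, and
$$\partial_\alpha f>\partial_\alpha f_b\ge j(2\partial_tf_b)\ge j(2\partial_tf),$$
because $\partial_tf=\partial_tf_b-\varepsilon/t^2$. This contradicts (10). ∎

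### 3.5 Error probability

Without side information $R$ need not concentrate, since $B$ may have sign symmetries. We therefore remove the side information at the level of the votes.

**Lemma 6.** *Let $\alpha>0$, and suppose that $\alpha j-s$ has a unique maximizer $q$. At the parameters $(\lfloor\alpha N\rfloor,0,0)$, we have $\mathbb Eg(v_1)-\mathbb Eg(m_q)\to0$ for every continuous $g$.*

*Proof.* By Lemma 3(a) we may take the new question to be Gaussian.

Each maximizer in Lemma 5 is twice a subgradient of the convex function $f(\alpha,\cdot)$. So for all but countably many $t>0$ there is a unique maximizer $q_t$. At such $t$, the function $f$ is differentiable at $(\alpha,t)$, with $2\partial_tf=q_t$. Also $q_t\downarrow q$ as $t\downarrow0$, and $\partial_\alpha f(\alpha,0)=j(q)$.

Write $v^t_\theta$ for the vote with side information $t$. Then $v_\theta$ is the conditional mean of $v_\theta^t$ given the examples and the question. By $\psi''\ge1$, (6), Lemma 3(a) and convexity in $p$,
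$$\frac{\lambda^2}2\,\mathbb E(v_\zeta^t-v_\zeta)^2\le\Delta(p,t,0)-\Delta(p,0,0)+o(1)=j(q_t)-j(q)+o(1).$$

It remains to pass from $v_\zeta$ to $v_1$. Let $\Pi_i$ project a function of $\xi$ onto Hermite degree $i$. For Gaussian questions, $v_\theta=\sum_i\theta^{i/2}\Pi_iv_1$, and likewise for $v^t_\theta$. Put $\delta_i=\mathbb E(\Pi_i(v_1^t-v_1))^2$. Averaging over the side information commutes with $\Pi_i$, so
$$\delta_i\le\mathbb E(\Pi_iv_1^t)^2,\qquad \sum_i\delta_i\le1.$$
Take $\theta=\zeta^a$ with $0<a<1$. Hölder's inequality and Lemmas 3(b) and 4 give
$$\begin{aligned}
\mathbb E(v_1^t-v_1)^2&=\sum_i\theta^i\delta_i+\sum_i(1-\theta^i)\delta_i\\
&\le\big[\mathbb E(v_\zeta^t-v_\zeta)^2\big]^a+\mathbb E(v_1^t)^2-\mathbb E(v_\theta^t)^2\\
&\le\big[2\lambda^{-2}(j(q_t)-j(q))\big]^a+\mathbb Em_{q_t}^2-\mathbb Em_{\theta q_t}^2+o(1).
\end{aligned}$$
Let $M\to\infty$, then $t\to0$, then $a\to0$. By (1) the right side tends to zero. Since $\mathbb Eg(v_1^t)-\mathbb Eg(m_{q_t})\to0$, the lemma follows, again by (1). ∎

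*Proof of Theorem 1.* If the theorem fails, it fails along a sequence with $M\to\infty$ and $p/N\to\alpha$. Take a subsequence as above. A maximizer in (4) at loading $\alpha'$ satisfies $s(q)\le\alpha'\ln2$. So for bounded loadings all maximizers lie in a fixed compact subset of $[0,1)$. Hence $\Psi(p/N)\to f^*(\alpha,0)$, which is the limit of $\mathcal F$ by Lemma 5.

The hypothesis of Lemma 6 holds for all but countably many loadings. Indeed, where $f(\cdot,0)$ is differentiable, all maximizers have the same value of $j$ and hence of $s$.

Choose such a loading $\alpha_+\in(\alpha,\alpha+\delta/2)$. Along the sequence, $q(\alpha_+)$ converges to the unique maximizer of $\alpha_+j-s$. Monotonicity, Lemma 6 and (1) give
$$\epsilon\ge e\big(q(\alpha_+)\big)-o(1)\ge e\big(q(p/N+\delta)\big)-o(1).$$
For $\alpha>0$, the upper bound follows in the same way from a loading slightly below $\alpha$. For $\alpha=0$, it follows because $e(0)$ is the error without examples. This is a contradiction. ∎

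### 3.6 Very wide machines

A sequence of Boolean functions is *noise sensitive*, in the sense of Benjamini, Kalai and Schramm [13], if $b_i\to0$ for every fixed $i\ge1$.

**Corollary.** *Let $M\to\infty$, with $K$ and the transitive function $B$ varying arbitrarily. Then $\epsilon_{\rm Gibbs}-e_{\rm Gibbs}(0)\to0$ at every finite loading if and only if the sequence is noise sensitive.*

*Proof.* For a noise sensitive sequence, (1) gives $\operatorname{Var}m_q\to0$ locally uniformly on $[0,1)$, and Theorem 1 applies.

Otherwise $J_\lambda(\zeta/2)\ge c>0$ along a subsequence. For a large fixed $\alpha$,
$$J_\lambda(q(\alpha))\ge J_\lambda(\zeta q(\alpha))\ge c-s(\tfrac12)/\alpha\ge c/2.$$
Since $\psi$ is uniformly continuous, $\operatorname{Var}m_{q(\alpha)}$ stays away from zero. Apply Theorem 1 at loading $\alpha+1$. ∎

So the order index alone does not decide whether a wide machine generalizes. The iterated majority of three has $n=1$ at every depth, but it is noise sensitive as the depth grows [13].

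## 4 Results for the case of output noise

We fix $B$ and $\zeta$, and display the dependence on $\lambda$. Define the *master curve* $q_{\rm m}(a)$ as the smallest maximizer of
$$\frac a2\sum_{i\ge1}b_i\,\rho(\zeta q)^i-s(q).$$
Let $\mathcal C(\lambda)=\psi(\lambda)/\ln2$ be the capacity, in bits, of the binary symmetric channel with flip probability $p_f$.

**Theorem 2.**

*(a) For every $a\ge0$, the overlap $q_\lambda(a/\lambda^2)$ is nondecreasing in $\lambda$. For $\lambda<1$ and all $\alpha\ge0$,*
$$q_{\rm m}(\lambda^2\alpha)\le q_\lambda(\alpha)\le q_{\rm m}\Big(\frac{\lambda^2\alpha}{1-\lambda^2}\Big).$$

*(b) Let $m_0=0$ and $n\ge2$. Then $\lambda^2\alpha_c(\lambda)$ is nonincreasing and $\mathcal C(\lambda)\alpha_c(\lambda)$ is nondecreasing in $\lambda$. In particular,*
$$\frac1{(1-2p_f)^2}\le\frac{\alpha_c(\lambda)}{\alpha_c(1)}\le\frac1{\mathcal C(\lambda)}\le\frac{2\ln2}{(1-2p_f)^2}. \tag{13}$$

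*(c) For $\lambda<1$, the first inequality in (13) is an equality if and only if $n=2$ and $\alpha_c(1)=\bar\alpha_c(1)$. For the parity machine with $\zeta=1$, the second becomes an equality as $K\to\infty$.*

*Proof.* (a) Adding a nondecreasing function to an objective cannot decrease its smallest maximizer. By (2), $J_\lambda'/\lambda^2$ is nondecreasing in $\lambda$, and
$$\frac12\frac{d}{dx}\operatorname{Var}m_x\le\frac{J_\lambda'(x)}{\lambda^2}\le\frac1{2(1-\lambda^2)}\frac d{dx}\operatorname{Var}m_x . \tag{14}$$
Together with (1), this proves both claims.

(b) For $m_0=0$,
$$J_\lambda(x)=\sum_{i\ge1}\frac{\lambda^{2i}}{2i(2i-1)}\,\mathbb Em_x^{2i}.$$
So $J_\lambda(x)/\lambda^2$ increases strictly in $\lambda$ for $x>0$. The ratio $J_\lambda(x)/\psi(\lambda)$ is an average of the nonincreasing sequence $\mathbb Em_x^{2i}$. As $\lambda$ grows, the weights move to larger $i$ in the likelihood-ratio order, so this ratio is nonincreasing. Now use (5) and $\psi(\lambda)\ge\lambda^2/2$.

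(c) If $n=2$ and $\alpha_c(1)=\bar\alpha_c(1)$, then
$$\alpha_c(1)\le\lambda^2\alpha_c(\lambda)\le\lambda^2\bar\alpha_c(\lambda)=\bar\alpha_c(1)=\alpha_c(1).$$
Conversely, suppose that equality holds. By the strict monotonicity in (b), the infimum (5) for $\lambda$ is not attained. It is therefore the limit at $q\to0$. This forces $n=2$ and $\alpha_c(1)=\lambda^2\bar\alpha_c(\lambda)=\bar\alpha_c(1)$.

For the parity machine, $\mathbb Em_q^2=\rho(q)^K$, and so $J_\lambda(q)\le\psi(\lambda)\rho(q)^K$. We use
$$\tfrac12\sqrt{1-q}\le1-\rho(q)\le\sqrt{1-q},\qquad s(q)\ge\rho(q)^2/4 .$$
If $1-q\ge(\ln K/K)^2$ and $K\ge4$, these bounds give $s/J_\lambda\ge K^{1/4}/(4\psi(\lambda))$. For all other $q$, we have $s/J_\lambda\ge(1-o(1))\ln K/\psi(\lambda)$ as $K\to\infty$.

At $1-q=(K\ln K)^{-2}$ we have $\mathbb Em_q^2\to1$, so $J_\lambda(q)\to\psi(\lambda)$, while $s(q)\sim\ln K$. Therefore
$$\alpha_c(\lambda)\sim\frac{\log_2K}{\mathcal C(\lambda)}$$
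for every $\lambda\in(0,1]$, which proves the last claim. ∎

Part (a) proves the large-noise data collapse of [1] on the whole learning curve, jumps included. Its relative accuracy in the loading is $\lambda^2/(1-\lambda^2)$ for every machine.

Parts (b) and (c) show when the rescaling by $(1-2p_f)^2$ gives the exact critical loading. It does so for a continuous onset, and never for $n\ge3$. The true value exceeds it by a factor of at most $2\ln2\approx1.386$, and this constant is optimal.

The logarithmic growth of the parity threshold was predicted in [4]. Replica calculations for tree codes with binary couplings also lead to the channel capacity [9].

## 5 Results for the case of input noise

Now we fix $B$ and $\lambda$, and write $J=J_\lambda$. In the variable $x=\zeta q$, problem (4) is to maximize $\alpha J(x)-s(x/\zeta)$ over $[0,\zeta)$. At a jump, we call the interval between the smallest and the largest maximizing $x$ the *jump interval*. Define
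$$d(x)=\frac{J''(x)}{J'(x)}-\frac1x,\qquad \zeta_*=\inf\Big\{x+\frac1{d(x)}:\ 0<x<1,\ d(x)>0\Big\}\in[0,\infty].$$

**Theorem 3.**

*(a) If $\zeta'<\zeta$, every jump interval at $\zeta'$ is contained in a jump interval at $\zeta$.*

*(b) The learning curve is continuous if and only if $\zeta\le\zeta_*$. Moreover, $\zeta_*>0$ if and only if $n\le2$.*

*(c) Let $n\ge3$. For all small $\zeta$, the only jump is the one at $\alpha_c$. As $\zeta\to0$,*
$$\zeta^n\alpha_c\to\frac1{c_\lambda}\min_{0<q<1}\frac{s(q)}{q^n},$$
*and the height of the jump of $q(\alpha)$ tends to the unique minimizer, which depends only on $n$.*

*Proof.* We have
$$\frac d{dx}s(x/\zeta)=\frac x{2\zeta(\zeta-x)}.$$

(a) The ratio of these derivatives for $\zeta'$ and $\zeta$ is $\zeta(\zeta-x)/(\zeta'(\zeta'-x))$, which increases strictly on $(0,\zeta')$. Hence $s(x/\zeta')=\Gamma(s(x/\zeta))$ for a strictly convex increasing function $\Gamma$.

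Let $x_0\in(0,\zeta')$ be a maximizer for $\zeta$ at loading $\alpha$, and put $c=\Gamma'(s(x_0/\zeta))$. For $x\ne x_0$ in $[0,\zeta')$,
$$s(x/\zeta')-s(x_0/\zeta')>c\,[s(x/\zeta)-s(x_0/\zeta)]\ge c\alpha\,[J(x)-J(x_0)].$$
So $x_0$ is the unique maximizer for $\zeta'$ at loading $c\alpha$. It follows that the interior of a jump interval for $\zeta'$ contains no maximizer for $\zeta$, at any loading. The maximizers for $\zeta$ are ordered, have a closed graph and run from $0$ to $\zeta$. They therefore cross this interval in a single jump.

(b) The derivative of the objective is $J'(x)(\alpha-A(x))$, where
$$A(x)=\frac x{2\zeta(\zeta-x)J'(x)},\qquad (\ln A)'(x)=\frac1{\zeta-x}-d(x). \tag{15}$$
If $\zeta\le\zeta_*$, then $A$ is nondecreasing. It is analytic, and it is not constant because it takes every value above $\alpha_c$. So it increases strictly, and the maximizer is always unique.

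If $\zeta>\zeta_*$, then $A'(x_0)<0$ at some $x_0\in(0,\zeta)$. This point is stationary only at loading $A(x_0)$, where it is a strict local minimum. The learning curve must jump over it.

By Lemma 1, $x\,d(x)$ is smooth on $[0,1)$ and equals $n-2$ at zero. For $n\le2$, the function $d$ is therefore bounded above on $(0,\frac12]$, and $\zeta_*>0$. For $n\ge3$, we have $x+1/d(x)\to0$ as $x\to0$, and $\zeta_*=0$.

(c) At $x=\zeta q$, equation (15) reads
$$x(\ln A)'(x)=\frac q{1-q}-x\,d(x).$$
The derivative of the right side in $q$ is at least $1-O(\zeta)$. For small $\zeta$, it thus increases strictly from $2-n<0$ to $+\infty$. So $A$ first decreases and then increases, and the objective has at most one positive local maximum. A tie between maximizers must involve $x=0$, and so occurs only at $\alpha_c$.

Finally, $J(\zeta q)/(c_\lambda\zeta^nq^n)\to1$ uniformly in $q$. The function $s(q)/q^n=\sum_{i\ge2}q^{i-n}/(2i)$ is strictly convex and diverges at both ends of $(0,1)$. Both limits follow from (5). ∎

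This answers the question of [1] for all machines: sufficiently strong input noise removes every interim transition. What remains depends only on the order index.

- For $n=1$ there is no transition.
- For $n=2$ there is one continuous transition, exactly at $\bar\alpha_c$. This also shows that the lower bound in (13) is attained.
- For $n\ge3$ there is one first-order transition, whose height is asymptotically universal.

## 6 Can noise create a phase transition?

By Theorem 3, input noise never produces a jump in a continuous learning curve. Output noise can. This happens for the AND machine, which answers $+1$ only if all hidden units do.

**Theorem 4.** *Consider the AND machine, with any $\zeta\in(0,1]$.*

*(a) Without output noise, the learning curve is continuous for every $K\ge4$.*

*(b) For every $p_f\in(0,\frac12)$ and all sufficiently large $K$, it has an interim transition of first order.*

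*Proof.* Here $m_x=2P-1$ with $P=\prod_k\Phi(U_k)$, and $n=1$.

(a) By Theorem 3(a) we may take $\zeta=1$. Put $\tau=\sqrt{(1-x)/x}$, so that $U_k$ has density $\tau\phi(\tau u)$. By (2), (15) and the geometric series,
$$\frac1{A(x)}=\frac Kx\,\mathbb E\frac{\phi(U_1)^2\,P}{\Phi(U_1)^2(1-P)}=K2^{1-K}\sum_{i\ge1}\mu_i\,\pi_i^{K-1},$$
where
$$\mu_i=(1+\tau^2)\,\tau\int\phi(\tau u)\,\phi(u)^2\,\Phi(u)^{i-2}\,du,\qquad \pi_i=2\,\mathbb E\Phi(U_1)^i .$$
We have $\pi_1=1$, and $\pi_i\le\pi_2=\frac12(1+\rho(x))\le\frac12(1+x)$ for $i\ge2$. We show that the sum increases with $\tau$. A dot will denote $\tau\,d/d\tau$.

Let $\tilde\mu_i$ be $\mu_i$ with an extra factor $\tau^2u^2$ in the integrand. Then
$$\dot\mu_i=\big(1+2(1-x)\big)\mu_i-\tilde\mu_i .$$
The substitution $u\to-u$ gives $\sum_{i\ge2}\mu_i=\mu_1$ and $\sum_{i\ge2}\tilde\mu_i=\tilde\mu_1$.

The function $\ell=\phi/(1-\Phi)$ satisfies $\ell(u)>u$ and $0<\ell'<1$ [18]. So $k(u)=\ell(u)+\ell(-u)$ satisfies $uk'(u)\le|u|\le k(u)$. The symmetrized integrand of $\mu_1$ is proportional to $e^{-(1+\tau^2)u^2/2}k(u)$. Integration by parts gives
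$$(1+\tau^2)\int u^2e^{-(1+\tau^2)u^2/2}\,k\,du=\int e^{-(1+\tau^2)u^2/2}(k+uk')\,du\le2\int e^{-(1+\tau^2)u^2/2}\,k\,du .$$
Consequently,
$$\tilde\mu_1\le2(1-x)\mu_1\le4(1-\pi_2)\mu_1,\qquad \dot\mu_1\ge\mu_1 .$$

Next, let $g_i=i\phi\Phi^{i-1}$ be the density of the maximum of $i$ standard Gaussians. Then
$$1-\pi_i=\int_0^\infty\big(2\Phi(\tau z)-1\big)\big(g_i(z)-g_i(-z)\big)\,dz .$$
The second factor is nonnegative. So $1-\pi_i$ is concave and nondecreasing in $\tau$, and it vanishes at $\tau=0$. Hence $0\le-\dot\pi_i\le1-\pi_i$.

These bounds justify termwise differentiation. For $K\ge4$ they give
$$\begin{aligned}
\tau\frac d{d\tau}\sum_i\mu_i\pi_i^{K-1}&\ge\mu_1\Big[1-\max_{0\le z\le1}4(1-z)z^{K-1}-\max_{0\le z\le1}(K-1)(1-z)z^{K-2}\Big]\\
&\ge\mu_1\Big[1-\frac{27}{64}-\frac49\Big]>0 .
\end{aligned}$$
Since $\tau$ decreases with $x$, the function $A$ increases strictly. So the learning curve is continuous.

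(b) We have $\operatorname{Var}m_x=4^{1-K}[(1+\rho(x))^K-1]$, and $\rho'$ is increasing. By (14) and (15),
$$\frac{A(2\zeta/3)}{A(\zeta/3)}\le\frac4{1-\lambda^2}\left(\frac{1+\rho(\zeta/3)}{1+\rho(2\zeta/3)}\right)^{K-1}.$$
For large $K$ this is less than one. Then $A'<0$ somewhere, and the learning curve jumps. Since $n=1$, the jump starts from a positive overlap. ∎

## 7 Conclusions

The replica-symmetric learning curves of [1] are exact as soon as each hidden unit has many inputs, however many hidden units there are and whichever transitive function combines them. On these curves the two kinds of noise act differently.

Input noise simplifies the phase diagram. The jump intervals are nested, and at strong noise only the transition required by the order index survives.

Output noise shifts the onset of a machine with equally likely outputs within the sharp bounds (13). At strong noise it collapses the learning curve of any machine onto a master curve. That curve can have a jump which the noiseless machine does not have.

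All results concern a student who knows the noise levels, at bounded loading and without restrictions on computing time. The proof of Theorem 1 gives no explicit value for $M_0$. We have not treated the case of different noise levels of teacher and student, for which [1] predicts replica symmetry breaking.
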